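# The Above-the-Simplex Relaxation for Steiner Trees Has Integrality Gap at Least 6/5, and Exactly 18/17 for Three Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakrabarty, Devanur and Vazirani showed that the bidirected cut relaxation for the Steiner tree problem is dual to a problem of embedding the graph on a simplex. They strengthened the relaxation by letting Steiner vertices lie above the simplex, and asked whether this lowers the integrality gap.

We show that the stronger relaxation has integrality gap at least 6/5, even with unit costs. The best published bound was 36/31, and ours equals the best published bound for the bidirected cut relaxation itself. The example comes from enlarging the simplex to the space of superadditive games, where Steiner points still do not help to connect the corners.

For graphs with three terminals we determine the gap exactly: it is 18/17. This is strictly smaller than the gap of the bidirected cut relaxation on such graphs. It also disproves an earlier claim that the stronger relaxation is exact for three terminals.

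## 1 Introduction

The integrality gap of the bidirected cut relaxation is a central unknown in network design. The best published bounds that we know of are 6/5 from below [Vic20] and 1.898 from above [PT26]. A natural question is how much of this gap can be removed by simple additional constraints.

Chakrabarty, Devanur and Vazirani [CDV11] posed a geometric form of this question. They showed that the value of the relaxation is the best lower bound obtainable by embedding the graph on a simplex with the $\ell_1$-distance. The bound remains valid if the Steiner vertices may lie *above* the simplex. We call the resulting program the *lifted LP*. They observed that it solves Goemans' 8/7 example exactly, that its gap is nevertheless at least 8/7, and asked whether its gap is strictly smaller than that of the bidirected cut relaxation.

Later work gave some support to a positive answer. Vicari [Vic20] proved the bound 6/5 using instances on which the lifted LP recovers the whole factor. For the lifted LP he recorded only the bound $36/31\approx1.161$, and he stated that it is exact when there are at most three terminals.

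Our first result is that the factor 6/5 survives lifting. Write $SE(G)$ for the value of the bidirected cut relaxation and $SE^+(G)$ for that of the lifted LP.

**Theorem 1.1** *For every $k\ge4$ there is a unit-cost graph $G_k$ with $k$ terminals and $O(k^4)$ edges such that*
$$OPT(G_k)=3(k-1),\qquad SE^+(G_k)=SE(G_k)=\frac{5k-3}{2}.$$
*In particular, the integrality gap of the lifted LP is at least 6/5.*

The ratio exceeds 8/7 from $k=10$ on, and 36/31 from $k=14$ on. Thus no algorithm that is analyzed against a lifted embedding can certify a factor below 6/5 in general graphs. The construction also gives a short new proof of Vicari's bound.

The difficulty in building such an example is the lower bound on $OPT$. It cannot come from an embedding on or above the simplex, since the lifted LP sees every such bound. We embed the graph in a larger space, whose points are superadditive games. The simplex sits in this space as the set of additive games, and our example uses the three-player majority game to leave it.

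Our second result settles the case of three terminals.

**Theorem 1.2** *On graphs with three terminals, the integrality gap of the lifted LP is exactly 18/17.*

The bidirected cut relaxation has gap at least 12/11 on these graphs [Vic20]. So the question of [CDV11] has a positive answer for three terminals, although the lifted LP is not exact there. Section 5.1 gives an eight-vertex counterexample to the exactness statement [Vic20, Theorem 1.5].

We do not settle the question for an unbounded number of terminals. By Theorem 1.1, a positive answer requires the gap of the bidirected cut relaxation to exceed 6/5.

### 1.1 Related Work

In the language of flows, lifting amounts to adding the *flow-balance* constraints that Koch and Martin [KM98] introduced for exact solvers; see [Vic20, Section 2.7]. Polzin and Vahdati Daneshmand [PV03] showed that the hypergraphic relaxation is at least as strong as the resulting LP. The 36/31 example is due to Byrka, Grandoni, Rothvoß and Sanità [BGRS13]. Feldmann, Könemann, Olver and Sanità [FKOS16] separated the bidirected cut and hypergraphic relaxations by a factor of 8/7. Vicari [Vic20] observed that both bounds apply to the lifted LP. We raise both to 6/5 for that LP.

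On quasi-bipartite graphs, the bidirected cut and hypergraphic relaxations coincide [CKP10], so lifting changes nothing. Their gap there is at most 73/60 [GORZ12]. In general graphs, the first upper bound below 2 for the bidirected cut relaxation is due to Byrka, Grandoni and Traub [BGT24].

Our three-terminal arguments borrow from the analysis of three-way cuts by Cunningham and Tang [CT99] and by Karger et al. [KKS+04]. The hexagon in Section 5 and the mixture of ball cuts and corner cuts in Section 6 come from that work. Vicari related the three-way cut problem to his Steiner instances, and flows on a hexagon also appear in the multiway cut lower bound of Chakarov and Makarychev [CM26]. What we add is a third dimension, transversal to the simplex, in which the effect of lifting is decided.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with nonnegative edge costs $c$ and terminals $R=[k]$. The other vertices are Steiner vertices. $OPT(G)$ is the least cost of a tree containing $R$. We write $e_i$ for a unit vector, $\mathbf 1_A$ for the indicator vector of a set $A$, and $\mathbf 1$ for the all-ones vector. For $x,x'\in\mathbb R^k$, let
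$$\Sigma x:=\sum_i x(i),\qquad d(x,x'):=\tfrac12\|x-x'\|_1 .$$

### 2.1 The lifted LP

A *lifted embedding* is a map $z:V\to\mathbb R^k$ together with a number $\lambda$ such that

- $d(z_u,z_v)\le c(u,v)$ for every edge $(u,v)$;
- $\Sigma z_i=\lambda$ for every terminal $i$;
- $\Sigma z_v\ge\lambda$ for every Steiner vertex $v$.

Its value is $\gamma(z):=\sum_{i\in[k]}z_i(i)-\lambda$, and $SE^+(G)$ is the maximum value. In [CDV11] the coordinates must be nonnegative. This makes no difference, since adding a multiple of $\mathbf 1$ to every point preserves $\gamma$. Passing to the metric completion of $G$ makes no difference either.

Requiring $\Sigma z_v=\lambda$ at all vertices defines $SE(G)$, which equals the value of the bidirected cut relaxation [CDV11, Theorem 3.4]. We have $SE\le SE^+\le OPT$. The integrality gap of the lifted LP on a class of graphs is the supremum of $OPT/SE^+$ over that class.

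Each edge $(u,v)$ gives two arcs $[u,v]$ and $[v,u]$ of the same cost. For a function $f$ on arcs, let $\mathrm{out}_f(u):=\sum_v(f[u,v]-f[v,u])$. The dual program, called (SE-Dual2) in [CDV11], is
$$\begin{aligned}
SE^+(G)=\min\Big\{\sum_{(u,v)\in E}c(u,v)x_{uv}:\quad& f_i[u,v]+f_i[v,u]\le x_{uv},\ \ f_i\ge0 &&\forall i\in[k],\ (u,v)\in E;\\
&\mathrm{out}_{f_i}(v)=\alpha(v)+2\cdot[v=i] &&\forall i\in[k],\ v\in V;\\
&\textstyle\sum_v\alpha(v)=-2;\quad \alpha(v)\ge0 &&\forall v\notin R\Big\}.
\end{aligned}$$

We will describe its solutions by flows that leave the terminals and end in a common distribution. The following conversion is the standard one (compare [Vic20, Theorem 2.2]), with a distribution in place of a root.

**Lemma 2.1** *Let $y\ge0$ be arc capacities and let $\mu$ be a probability distribution on $V$. Suppose that*

*(a) each terminal $i$ has a flow $0\le g_i\le y$ with $\mathrm{out}_{g_i}(v)=[v=i]-\mu(v)$ for all $v$;*

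*(b) at each Steiner vertex $v$, the entering capacity exceeds the leaving capacity by at least $2\mu(v)$.*

*Then $SE^+(G)$ is at most the cost of $y$.*

**Proof:** Put
$$x_{uv}=y[u,v]+y[v,u],\qquad f_i[u,v]=y[v,u]-g_i[v,u]+g_i[u,v],\qquad \alpha=-\mathrm{out}_y-2\mu .$$
Then $f_i\ge0$ and $f_i[u,v]+f_i[v,u]=x_{uv}$. Also
$$\mathrm{out}_{f_i}(v)=-\mathrm{out}_y(v)+2\,\mathrm{out}_{g_i}(v)=\alpha(v)+2\cdot[v=i].$$
The values of $\alpha$ sum to $-2$, and by (b) they are nonnegative at Steiner vertices. □

**Organization:** Section 3 proves the geometric lower bound on Steiner trees, and Section 4 uses it to prove Theorem 1.1. Sections 5 and 6 prove the lower and upper bounds of Theorem 1.2.

## 3 A Geometric Lower Bound Beyond the Simplex

A *game* is a function $\psi:2^{[k]}\to[0,1]$ that is superadditive:
$$\psi(A\cup B)\ge\psi(A)+\psi(B)\qquad\text{whenever }A\cap B=\emptyset .$$
Games form a convex set, which we equip with the distance $\|\psi-\psi'\|_\infty=\max_A|\psi(A)-\psi'(A)|$. The $i$th *corner* is the game $\delta_i(A):=[i\in A]$.

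A point $x$ of the unit simplex defines the game $A\mapsto\sum_{i\in A}x(i)$, and the distance between two such games is $d(x,x')$. The next theorem therefore extends [CDV11, Theorem 3.1]. Its proof follows the recursion of Dreyfus and Wagner [DW71].

**Theorem 3.1** *Let $T$ be a tree with a game $\psi_v$ at each vertex $v$. Let $J\subseteq[k]$, and suppose that for each $i\in J$ some vertex $v_i$ has $\psi_{v_i}=\delta_i$. Then*
$$\sum_{(u,v)\in T}\|\psi_u-\psi_v\|_\infty\ge|J|-1 .$$

**Proof:** Root the tree anywhere. Let $A_v$ be the set of $i\in J$ with $v_i$ in the subtree of $v$, and let $L_v$ be the length of that subtree. We show by induction from the leaves that
$$\psi_v(A_v)\ge|A_v|-L_v .$$
The set $A_v$ is the disjoint union of the sets $A_u$ over the children $u$ of $v$, together with $\{i\}$ if $v=v_i$. In the latter case $\psi_v(\{i\})=1$. For each child $u$,
$$\psi_v(A_u)\ge|A_u|-L_u-\|\psi_u-\psi_v\|_\infty .$$
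Summing and using superadditivity gives the claim. At the root, the claim and $\psi\le1$ give the theorem. □

The converse also holds, so the space of games contains every example of this kind.

**Theorem 3.2** *The following are equivalent for a graph $G$.*

*(i) For every $j$, every tree in $G$ containing $j$ terminals costs at least $j-1$.*

*(ii) There are games $\psi_v$, $v\in V$, with $\psi_i=\delta_i$ for each terminal $i$ and $\|\psi_u-\psi_v\|_\infty\le c(u,v)$ for each edge.*

**Proof:** Theorem 3.1 shows that (ii) implies (i). Assume (i). Let $\mathrm{st}(U)$ be the least cost of a tree containing $U$, and put
$$\psi_v(A):=\max_{B\subseteq A}\big(|B|-\mathrm{st}(B\cup\{v\})\big).$$
This is at least 0, by taking $B=\emptyset$, and at most 1, by (i). It is superadditive because two trees through $v$ have a connected union. It changes by at most $c(u,v)$ along an edge. Finally, $\psi_i(A)=1$ if $i\in A$, and (i) gives $\psi_i(A)=0$ if $i\notin A$. □

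## 4 A 6/5 Integrality Gap Example

Fix $k\ge4$. Besides the terminals $[k]$, the graph $G_k$ has two kinds of vertices:

- a *hub* $Y$ for every three-element set $Y\subseteq[k]$;
- a *gate* $(i,X)$ for every terminal $i$ and every three-element set $X\subseteq[k]\setminus\{i\}$. We say that $i$ *owns* this gate.

The gate $(i,X)$ is adjacent to its owner $i$ and to the three hubs $\{i\}\cup(X\setminus\{h\})$, $h\in X$. There are no other edges, and every edge costs 1. A hub is thus adjacent to $3(k-3)$ gates, with $k-3$ owned by each of its members.

**Lemma 4.1** *Every tree in $G_k$ containing $j$ terminals costs at least $3(j-1)$. Moreover, $OPT(G_k)=3(k-1)$.*

**Proof:** For a three-element set $X$, let $m_X(A):=[\,|A\cap X|\ge2\,]$. This is a game, since two disjoint sets cannot both contain two members of $X$. Define
$$\psi_i=\delta_i,\qquad \psi_{(i,X)}=\tfrac23\delta_i+\tfrac13m_X,\qquad \psi_Y=\tfrac13\sum_{j\in Y}\delta_j .$$
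We claim that every edge has length at most 1/3. For an edge at a terminal, $3(\psi_i-\psi_{(i,X)})=\delta_i-m_X$ takes values in $[-1,1]$. For $X=\{j,l,h\}$ and $Y=\{i,j,l\}$,
$$3(\psi_{(i,X)}-\psi_Y)=\delta_i-(\delta_j+\delta_l-m_X).$$
The bracket is 0 on sets containing neither $j$ nor $l$, and 1 on sets containing both. On the remaining sets it is 0 or 1. This proves the claim, and Theorem 3.1 gives the lower bound.

For the upper bound, take the hubs $Y_j=\{j-2,j-1,j\}$ for $3\le j\le k$. For $3\le j<k$, the gate $(j,\{j-2,j-1,j+1\})$ joins $j$, $Y_j$ and $Y_{j+1}$ with three edges. Join terminals 1 and 2 to $Y_3$, and terminal $k$ to $Y_k$, with two edges each. The total is $3(k-3)+6=3(k-1)$. □

We first give the idea of the fractional solution. The flow of terminal $h$ must reach the uniform distribution on hubs, and it takes four steps to do so. The first two lead to hubs containing $h$, and $h$ pays for them alone. The third leads to a gate owned by another member of the hub, and $h$ shares its cost with the remaining member. The fourth leads to a hub not containing $h$, along an arc that the owner of the gate has already paid for. Each terminal therefore pays about $1+1+\frac12+0$.

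**Lemma 4.2** $SE^+(G_k)\le(5k-3)/2$.

**Proof:** Let $N=\binom{k-1}{3}$ be the number of gates owned by one terminal, and let
$$\eta:=\binom k3^{-1}=\frac{k-3}{kN}\le\frac1N .$$
Let $\mu$ put mass $\eta$ on each hub. Define the capacities as follows, with capacity zero on arcs entering terminals.

| Arc | Capacity $y$ | Number of arcs | Total cost |
|---|---|---|---|
| terminal → gate | $1/N$ | $kN$ | $k$ |
| gate → hub | $1/(3N)$ | $3kN$ | $k$ |
| hub → gate | $\eta/6$ | $3kN$ | $(k-3)/2$ |

The total cost is $(5k-3)/2$. We check the conditions of Lemma 2.1.

At a gate, capacity $1/N+\eta/2$ enters and $1/N$ leaves. At a hub, capacity $(k-3)/N=k\eta$ enters and $(k-3)\eta/2$ leaves. The difference at a hub is $(k+3)\eta/2\ge2\eta$. This proves (b).

For (a), fix a terminal $h$ and define $g_h$ in four steps.

1. Send $1/N$ from $h$ to each gate that it owns.
2. Send $1/(3N)$ from each of these gates to each of its three hubs. Every hub containing $h$ receives $(k-3)/(3N)=k\eta/3$.
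3. Each such hub keeps $\eta$. It sends $\eta/6$ to each of its $2(k-3)$ adjacent gates not owned by $h$, which uses up the remaining $(k-3)\eta/3$.
4. The gates reached in Step 3 are the gates $(i,X)$ with $h\in X$. Each is adjacent to two hubs containing $h$, and so receives $\eta/3$. It sends this amount to its third hub, $\{i\}\cup(X\setminus\{h\})$.

A hub $Y$ not containing $h$ receives $\eta/3$ from each of the three gates $(i,(Y\setminus\{i\})\cup\{h\})$ with $i\in Y$. Hence every hub absorbs exactly $\eta$.

The four steps use disjoint sets of arcs. In particular, Step 2 leaves gates owned by $h$, and Step 4 leaves other gates. Steps 1 to 3 use their arcs at full capacity, and in Step 4 we have $\eta/3\le1/(3N)$. Thus $g_h\le y$. □

**Proof of Theorem 1.1:** By Lemmas 4.1 and 4.2, it remains to show that $SE(G_k)\ge(5k-3)/2$. Take $\lambda=3/2$ and, with indices modulo $k$,
$$z_i=\tfrac52e_i-e_{i+1},\qquad z_{(i,X)}=\tfrac32e_i,\qquad z_Y=\tfrac12\mathbf 1_Y .$$
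Every point has coordinate sum $\lambda$, every edge has length 1, and $\gamma(z)=\frac52k-\frac32$. □

In quasi-bipartite graphs, the relaxation is exact whenever the minimum spanning tree on the terminals is optimal [CDV11, Theorem 4.1]. Lifting does not extend this property to general graphs.

**Corollary 4.3** *The lifted LP has gap at least 6/5 on graphs in which the minimum spanning tree on the terminals is an optimal Steiner tree. The supremum of the ratio between the hypergraphic relaxation and the lifted LP is also at least 6/5.*

**Proof:** Add an edge of cost 3 between every two terminals of $G_k$. Since $\|\delta_i-\delta_j\|_\infty=1$, the proofs of Lemmas 4.1 and 4.2 are unaffected, and a spanning tree on the terminals is now optimal.

The hypergraphic relaxation, in its subtour form (see [CKP10]), minimizes $\sum_Kc(K)x_K$ over nonnegative weights on full components $K$. One of its constraints is $\sum_K(|K\cap R|-1)x_K=k-1$. By Lemma 4.1, its value on $G_k$ is at least $3(k-1)$. □

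## 5 An 18/17 Lower Bound for Three Terminals

From now on $k=3$. Consider the tetrahedron
$$P:=\{s\in\mathbb R^3:\ s\ge0,\ s_1+s_2+s_3\le1\}$$
with the $\ell_\infty$-distance. A point $s\in P$ defines a game by
$$\psi(\emptyset)=0,\qquad\psi(\{j\})=s_j,\qquad\psi([3]\setminus\{j\})=1-s_j,\qquad\psi([3])=1.$$
This map preserves distances and takes $e_j$ to $\delta_j$. By Theorem 3.1, every tree in $P$ joining $e_1,e_2,e_3$ has length at least 2.

### 5.1 An example with eight vertices

We begin with a small example that shows the mechanism. It has terminals $1,2,3$ and Steiner vertices $p_{12},p_{13},p_{23},t,o$. Its edges are:

- $(p_{ij},i)$ and $(p_{ij},j)$, of cost 6;
- $(p_{ij},t)$, of cost 3;
- $(o,i)$, of cost 8;
- $(o,t)$, of cost 1.

Place $i$ at $12e_i$, $p_{ij}$ at $6(e_i+e_j)$, $t$ at $3\cdot\mathbf 1$ and $o$ at $4\cdot\mathbf 1$. These points lie in $12P$, and each cost equals the $\ell_\infty$-distance. Hence $OPT\ge24$, and the star at $o$ attains this bound.

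Let $\mu$ be concentrated on terminal 3. Give capacity 1/3 to the arc $[o,t]$ and to each arc on the following paths:
$$1\to p_{13}\to3,\qquad 1\to o\to3,\qquad 1\to p_{12}\to t\to p_{23}\to3,$$
$$2\to p_{23}\to3,\qquad 2\to o\to3,\qquad 2\to p_{12}\to t\to p_{13}\to3 .$$
The three paths in each row are arc-disjoint. Every Steiner vertex has two entering arcs and at most two leaving arcs. Lemma 2.1 gives
$$SE^+\le\tfrac13(36+9+24+1)=\tfrac{70}{3}<24 .$$
Reversing all arcs gives a solution of the bidirected cut relaxation, rooted at 3, that satisfies the flow-balance constraints. This contradicts [Vic20, Theorem 1.5].

**Remark:** Without $o$, this is a scaled copy of Goemans' 16/15 example, which the lifted LP solves exactly [CDV11, Figure 1]. The arc $[o,t]$ carries neither terminal's flow. Its only purpose is to move surplus degree cheaply from $o$ to $t$.

### 5.2 The whole tetrahedron

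We now use this mechanism at every point of a hexagon.

**Lemma 5.1** *Let $\varphi_1,\varphi_2,\varphi_3:P\to\mathbb R$ and $\Phi:=\varphi_1+\varphi_2+\varphi_3$. Suppose that all four functions are 1-Lipschitz and that $\Phi\le0$. Then $\sum_j\varphi_j(e_j)\le17/9$.*

**Proof:** Let
$$H:=\{p\in P:\ \Sigma p=1,\ p_l\le2/3\text{ for all }l\}.$$
This hexagon has sides $I_l$, on which $p_l=2/3$, and $O_l$, on which $p_l=0$. Write $f[I_l]$ and $f[O_l]$ for the averages of a function $f$ over these sides. In the measure $dp_1\,dp_2$, the hexagon has area 1/3. For Lipschitz $f$ and a vector $n$ with $\Sigma n=0$, the divergence theorem gives
$$\int_H\partial_nf=\frac13\sum_l n(l)\big(f[I_l]-f[O_l]\big).\tag{1}$$

Let $n_j:=\frac23\mathbf 1-2e_j$. Take $p$ in the relative interior of $H$ and a small $\varepsilon>0$. The point $q=p-\frac\varepsilon3\mathbf 1$ lies in $P$. It is at distance $\varepsilon/3$ from $p$ and at distance $\varepsilon$ from each $p+\varepsilon n_j$. Hence
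$$\sum_j\big(\varphi_j(p)-\varphi_j(p+\varepsilon n_j)\big)=\Phi(p)-\Phi(q)+\sum_j\big(\varphi_j(q)-\varphi_j(p+\varepsilon n_j)\big)\le\frac{10}{3}\varepsilon .$$
So $-\sum_j\partial_{n_j}\varphi_j\le10/3$ almost everywhere on $H$. Integrating with (1) and multiplying by 3/2, we get
$$\sum_l\Big(\varphi_l[I_l]-\varphi_l[O_l]-\tfrac13\Phi[I_l]+\tfrac13\Phi[O_l]\Big)\le\frac53 .$$
Substituting $-\varphi_l=\sum_{j\ne l}\varphi_j-\Phi$ on $O_l$ gives
$$\sum_l\Big(\varphi_l[I_l]+\sum_{j\ne l}\varphi_j[O_l]\Big)\le\frac53+\sum_l\Big(\tfrac13\Phi[I_l]+\tfrac23\Phi[O_l]\Big)\le\frac53 .$$

For $p\in H$ we have $\|p-e_j\|_\infty=1-p_j$. Thus $\varphi_l[I_l]\ge\varphi_l(e_l)-\frac13$, and $\varphi_j[O_l]\ge\varphi_j(e_j)-\frac12$ for $j\ne l$. Therefore $3\sum_j\varphi_j(e_j)-4\le5/3$, which is the claim. □

Let $P_m$ be the complete graph on $P\cap2^{-m}\mathbb Z^3$, with $\ell_\infty$-costs and terminals $e_1,e_2,e_3$.

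**Theorem 5.2** *$OPT(P_m)=2$ for all $m\ge0$, and $\lim_{m\to\infty}SE^+(P_m)\le17/9$.*

**Proof:** Every Steiner tree costs at least 2, and a spanning tree on the terminals costs 2. The graphs are nested, so $SE^+(P_m)$ is nonincreasing and the limit exists.

Given an optimal lifted embedding $(z,\lambda)$ of $P_m$, put
$$\varphi_j(s):=z_s(j)-\tfrac12\Sigma z_s+\tfrac\lambda6,\qquad\text{so that}\qquad \Phi(s)=\tfrac12(\lambda-\Sigma z_s)\le0 .$$
Up to a constant, each of these four functions is half a signed sum of the coordinates of $z_s$. Each is therefore 1-Lipschitz. Also $\sum_j\varphi_j(e_j)=\gamma(z)$.

Since $\Phi(e_1)=0$, we may subtract $\varphi_j(e_1)$ from each $\varphi_j$ without changing these facts. The functions are then bounded by 1. A subsequence converges at every dyadic point of $P$, and the limits extend continuously to functions that satisfy the hypotheses of Lemma 5.1. □

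**Remark:** For embeddings on the simplex, $\Phi=0$, and the constant 10/3 in the proof of Lemma 5.1 becomes 3. The conclusion is then $\lim SE(P_m)\le11/6$. This recovers Vicari's bound of 12/11 for the bidirected cut relaxation with three terminals.

## 6 An 18/17 Factor Embedding for Three Terminals

We first embed the tetrahedron $P$, and then map an arbitrary graph into it.

### 6.1 Embedding the tetrahedron

**Lemma 6.1** *There is a map $Z:P\to\mathbb R^3$ such that, for all $s,s'\in P$ and all $j$,*
$$d(Z(s),Z(s'))\le\|s-s'\|_\infty,\qquad \Sigma Z(s)\ge\tfrac{17}{18},\qquad Z(e_j)=\tfrac{17}{18}e_j .$$

The map combines an affine part with an average of threshold roundings. For $s\in P$, define $a=a(s)$ by
$$a_j:=s_j+1-\Sigma s .$$
Then $a\in[0,1]^3$, $\Sigma a\ge1$ and $a(e_j)=e_j$.

Let $\nu$ be the measure on $\mathbb R^3$ that consists of

- mass 2/3, spread uniformly on the perimeter $C$ of the triangle with vertices $(\frac23,\frac13,0)$, $(0,\frac23,\frac13)$, $(\frac13,0,\frac23)$;
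- mass 1/4, spread uniformly on the segment $\{\tau\mathbf 1:\frac23\le\tau\le1\}$.

For nonempty $L\subseteq[3]$ let $u(L):=\mathbf 1_L/|L|$, and let $u(\emptyset):=\mathbf 1/3$. Define
$$F(a):=\int u(\{j:a_j>\theta_j\})\,d\nu(\theta),\qquad Z(s):=\tfrac13a(s)+\tfrac23F(a(s)).$$
We have $\Sigma F=11/12$ and $F(e_j)=\frac{11}{12}e_j$. This gives the last two assertions of Lemma 6.1. The marginals of $\nu$ have bounded density, so $F$ is Lipschitz. It remains to bound its derivatives.

Call $a\in(0,1)^3$ with $\Sigma a>1$ *generic* if its coordinates are distinct, none equals 1/3 or 2/3, and no point of $C$ agrees with $a$ in two coordinates. For almost every $s\in P$, the point $a(s)$ is generic.

Fix a generic $a$. A *$j$-crossing* is a point $\theta$ in the support of $\nu$ with $\theta_j=a_j$. Its *weight* is the mass of $\nu$ per unit of $\theta_j$ along its segment. If $a_j<2/3$, there are two $j$-crossings, both on $C$, with weights 1/3 and 2/3. If $a_j>2/3$, there is one, namely $a_j\mathbf 1$, with weight 3/4.

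At a $j$-crossing $\theta$, let $K:=\{l\ne j:a_l>\theta_l\}$. The derivative $\partial_jF(a)$ is the weighted sum, over the $j$-crossings, of the jumps $u(K\cup\{j\})-u(K)$. These jumps are as follows.

| Size of $K$ | Coordinate $j$ | Other coordinates |
|---|---|---|
| 0 | $+2/3$ | $-1/3$ each |
| 1 | $+1/2$ | $-1/2$ on the member of $K$, and 0 on the other |
| 2 | $+1/3$ | $-1/6$ each |

At a crossing on $C$ the set $K$ is nonempty, because $\Sigma\theta=1<\Sigma a$. It follows that
$$0\le\partial_jF_j\le\tfrac12,\qquad \partial_jF_i\le0\ \ (i\ne j),\qquad \|\partial_jF\|_1=2\,\partial_jF_j\le1 .\tag{2}$$

**Claim 6.2** *At a generic point, $\partial_1F_i+\partial_2F_i+\partial_3F_i\ge-\frac12$ for every $i$.*

**Proof:** By cyclic symmetry, take $i=1$. Put $b:=\partial_1F_1$ and $\ell_j:=-\partial_jF_1$ for $j=2,3$. We must show that $\ell_2+\ell_3\le b+\frac12$. By (2), each $\ell_j$ is at most 1/2, so we may assume that $b<1/2$.

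*Case 1: $a_1>2/3$.* Since $b<1/2$, the set $K$ at the 1-crossing is nonempty. Each $j\in K$ has $a_j>2/3$, and so $\ell_j\le3/8$. If $|K|=1$, then $b=3/8$ and $\ell_2+\ell_3\le7/8$. If $|K|=2$, then $b=1/4$ and $\ell_2+\ell_3\le3/4$.

In the remaining cases $a_1<2/3$. Then $b\ge1/3$, and it suffices to show that $\ell_2+\ell_3\le5/6$.

*Case 2: $a_1<2/3<a_j$ for some $j$.* At the $j$-crossing we have $1\notin K$, so $\ell_j\le1/4$. Hence $\ell_2+\ell_3\le3/4$.

*Case 3: all coordinates are below 2/3.* Since $b<1/2$, some 1-crossing has $K=\{2,3\}$. So $C$ meets the open region $\{\theta_2<a_2,\ \theta_3<a_3\}$. It also has a point outside the closure of this region, namely its vertex with $\theta_2=2/3$.

Being a simple closed curve, $C$ meets the boundary of the region in at least two points. By genericity, each is a 2-crossing with $3\in K$ or a 3-crossing with $2\in K$. At such a crossing the first coordinate drops by at most 1/6, and the weight is at least 1/3. The 2-crossings and 3-crossings have total weight 2, and no drop exceeds 1/2. Therefore
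$$\ell_2+\ell_3\le1-2\cdot\tfrac13\cdot\big(\tfrac12-\tfrac16\big)=\tfrac79<\tfrac56 .\qquad\square$$

**Proof of Lemma 6.1:** The map $Z$ is Lipschitz on the convex body $P$. It therefore suffices to show that, almost everywhere, its derivative along each vertex of the cube $[-1,1]^3$ has $\ell_1$-norm at most 2. Up to sign, these vertices are $2e_j-\mathbf 1$ and $-\mathbf 1$.

When $s$ moves in direction $2e_j-\mathbf 1$, the point $a$ moves in direction $2e_j$. The derivative of $Z$ is then $\frac23e_j+\frac43\partial_jF$, whose norm is at most 2 by (2).

When $s$ moves in direction $-\mathbf 1$, the point $a$ moves in direction $2\cdot\mathbf 1$. The derivative of $Z$ is then $\frac23\mathbf 1+\frac43\sum_j\partial_jF$. Its coordinates are nonnegative by Claim 6.2. They sum to 2, since $\Sigma F$ is constant. □

### 6.2 Embedding an arbitrary graph

**Theorem 6.3** *Every graph $G$ with three terminals has $SE^+(G)\ge\frac{17}{18}OPT(G)$.*

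**Proof:** Let $D_j(v)$ be the distance from $v$ to terminal $j$. Then $D_1(v)+D_2(v)+D_3(v)\ge OPT$ for all $v$. Number the terminals so that $D_1(2)\le D_1(3)\le D_2(3)$, and put
$$p:=\min\{D_1(2),\,OPT/2\},\qquad q:=OPT-p .$$
We have $p\le q\le D_1(3)$. The last inequality follows from $OPT\le D_1(2)+D_1(3)$ if $p=D_1(2)$, and from $q=p\le D_1(2)$ otherwise.

Writing $x^+=\max\{x,0\}$, define the following functions on $V$:
$$s_1=(p-D_1)^+,\quad s_2=(p-D_2)^+,\quad s_3=\min\{p,(q-D_3)^+\},\quad t=(q-p-D_3)^+ .$$
Each is 1-Lipschitz, and so is $s_3+t=(q-D_3)^+$.

We claim that $\Sigma s\le p$ at every vertex. This is clear if at most one coordinate is positive. If all three are positive, then $\Sigma s\le2p+q-OPT=p$. If only $s_1$ and $s_2$ are positive, then $\Sigma s\le2p-D_1(2)\le p$. If only $s_j$ and $s_3$ are positive, then $\Sigma s\le p+q-D_j(3)\le p$. In particular, $s(j)=pe_j$ for each terminal $j$, and $s(v)=pe_3$ whenever $t(v)>0$.

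Next, every edge $(u,v)$ satisfies
$$\|s(u)-s(v)\|_\infty+|t(u)-t(v)|\le c(u,v).\tag{3}$$
If $t$ is zero at both ends or positive at both ends, one term vanishes and (3) is immediate. If $t(u)>0=t(v)$, the first term is $p-s_3(v)$. The left side is then the change in $s_3+t$ along the edge, and (3) holds again.

Now put $\lambda=\frac{17}{18}p$ and
$$z_v:=p\,Z\big(s(v)/p\big)+t(v)(e_3-e_1),$$
omitting the first term if $p=0$. By Lemma 6.1 and (3), this is a lifted embedding. Since $t(1)=t(2)=0$ and $t(3)=q-p$,
$$\gamma(z)=2\lambda+q-p=OPT-\frac p9\ge\frac{17}{18}\,OPT .\qquad\square$$

Theorems 5.2 and 6.3 together prove Theorem 1.2.
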